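# Optimal Bregman Kernels and Sharp Local Rates of Proximal Point Methods for Degenerate Quasi-equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much a $C^2$ Bregman kernel can speed up the proximal point method for a smooth monotone quasi-equilibrium problem in $\mathbb R^n$, near two classes of points where strong monotonicity fails. The regularization parameters stay in a compact subinterval of $(0,\infty)$. Rates are worst-case over linear perturbations of the bifunction and over constraint maps in a small ball whose equilibrium problems have a common solution.

Suppose first that the symmetrized Jacobian degenerates quadratically along a $d$-dimensional manifold, with $r$-dimensional null spaces containing no tangent direction. If these data are analytic and in general position, some kernel gives linear convergence when $(r+1)d\le n+1$, and no kernel improves the Euclidean rate $k^{-1/2}$ when $(r+1)d>n+1$. The only exception is $(n,d,r)=(3,2,1)$, where both outcomes occur.

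Suppose next that the degeneracy lies along a hypersurface, with one transversal null direction and constant orders of vanishing. When the null lines admit a convex entropy, in a sense borrowed from conservation laws, we construct an optimal kernel and find its rate. When no open part of the hypersurface admits one, the Euclidean kernel is optimal. Consequently, for a strictly monotone analytic problem in the plane, the optimal local rate at all but countably many points is linear or one of $k^{-1},k^{-3/4},k^{-2/3},\dots,k^{-1/2}$.

*Keywords:* Quasi-equilibrium problem, Bregman distance, Proximal point method, Projected solution, Convex entropy

*2020 MSC:* 47H05, 49J40, 65K15, 90C33

## 1. Introduction

We work in $\mathbb R^n$, $n\ge2$, with its usual inner product and norm. Given a bifunction $\mathcal G$ and a closed convex set $\mathcal Y$, the equilibrium problem $EP(\mathcal G,\mathcal Y)$ of Blum and Oettli [1] asks for $\widetilde y\in\mathcal Y$ with

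$$\mathcal G(\widetilde y,y)\ge0\quad\text{for all }y\in\mathcal Y.$$

In a quasi-equilibrium problem $QEP(\mathcal G,\mathcal Q)$, the feasible set is given by a map $\mathcal Q:\mathcal C\rightrightarrows\mathbb R^n$. If $\mathcal Q$ takes values outside $\mathcal C$, one looks for a *projected solution* [2, 3]. This is a point $\widetilde x$ that is the projection onto $\mathcal C$ of a solution of $EP(\mathcal G,\mathcal Q(\widetilde x))$.

The proximal point method [4] was combined with Bregman distances for equilibrium problems by Burachik and Kassay [5]. Santos and Souza [6] adapted the Euclidean method to quasi-equilibrium problems, and Aussel et al. [7] adapted it to projected solutions.

Recently, Osward, Soe and Vetrivel [8] introduced Bregman versions of the latter method. Like [6, 7], they assume that the problems $EP(\mathcal G,\mathcal Q(x))$ have a common solution. They prove linear convergence when $\mathcal G$ is strongly monotone relative to the kernel $\psi$, a condition used for operators in [9]. Their experiments favor Bregman kernels on one problem and the Euclidean kernel on another. This leaves a basic question: *which problems can be accelerated by a choice of kernel, and by how much?*

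For strictly convex minimization there is no obstruction, since $\nabla f$ is strongly monotone relative to $f$. Matching the kernel to the objective is the idea behind [10, 11]. For general monotone problems, the rate results we know concern a kernel fixed in advance. Luque [12] and Li and Mordukhovich [13] treat the Euclidean method under growth conditions. Azizian et al. [14] relate the rate to the local geometry of a given kernel.

Relative strong monotonicity says that a convex gradient can be subtracted from the operator without losing monotonicity. Operators for which only constant gradients can be subtracted were studied by Asplund [15] and by Borwein and Wiersma [16]. See [17] for an algorithmic use of Asplund's decomposition and [18] for regularization by non-gradient operators. To our knowledge, the best rate over all kernels at a degenerate point has not been determined.

In this paper we answer the question locally for two classes of degenerate points. We consider smooth problems, $C^2$ kernels, and regularization parameters bounded above and away from zero. The error is the worst case over linear perturbations of $\mathcal G$ and over constraint maps in a small ball that satisfy the common-solution assumption. Thus the kernel may depend on $\mathcal G$, but cannot be tailored to the unknown solution. Let $g$ be the symmetrized Jacobian of the operator associated with $\mathcal G$.

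1. **A dimension threshold** (Theorems 3.6 and 3.7). Let $g$ degenerate quadratically along a $d$-dimensional manifold, with $r$-dimensional null spaces containing no tangent direction. For analytic data in general position, the optimal rate is linear if $(r+1)d\le n+1$, and is the Euclidean rate $k^{-1/2}$ otherwise. In the one exceptional case, $(n,d,r)=(3,2,1)$, the sign of a discriminant decides.

2. **Exact intermediate rates** (Theorem 3.11). A hypersurface degeneracy with one transversal null direction and constant vanishing orders has two invariants $j\le m$. The Euclidean rate is $k^{-1/(2j)}$. If the null lines admit an entropy, the optimal rate is linear for $m=j$, and is $k^{-\ell/(2\ell-2)}$ with $\ell=m-j+1$ otherwise. An explicit kernel attains it.

3. **The plane** (Corollary 3.12). For strictly monotone analytic operators in $\mathbb R^2$, at all but countably many points, some kernel achieves $O(k^{-1/2})$, however degenerate the operator is. In $\mathbb R^3$ there is no such universal exponent (Example 4.2).

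Several tools come from other fields. Entropies of conservation laws are classical, as is the fact that they are plentiful for one or two strictly hyperbolic equations and overdetermined for more [19, 20]. A link between conservation laws and families of lines appears in [21]. Our kernels are built from ruled functions of the kind studied in [22]. The proof of Theorem 3.7 uses Nash's device of replacing differential equations by algebraic ones [23] and a standard count of jets (cf. [24]).

Section 2 contains definitions and auxiliary lemmas. Section 3 describes the method and proves the main results. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

Smooth means $C^\infty$. Let $\mathcal J$ be a smooth monotone operator on an open convex set $\Omega$, and let $\mathcal M\subset\Omega$ be a closed ball centered at $\bar x$.

We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on $\mathcal J$, $\mathcal M$, the kernels and the bounds on the regularization parameters. They do not depend on the points, the iteration number, the linear perturbation or the constraints. For a symmetric matrix $H$, put $H[h,h']=\langle Hh,h'\rangle$ and $H[h]=H[h,h]$.

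### 2.1. Bregman kernels, distances and projections

**Definition 2.1.** A *kernel* is a strictly convex $C^2$ function $\psi$ on an open convex neighborhood of $\mathcal M$. Its Hessian may be singular. Its Bregman distance is

$$d_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle ,$$

and $P^\psi_{\mathcal C}(y)$ is the minimizer of $d_\psi(\cdot,y)$ on a closed convex set $\mathcal C\subset\mathcal M$.

Put $\Delta_{\mathcal J}(x,y)=\langle\mathcal Jx-\mathcal Jy,x-y\rangle$ and $\Delta_\psi=\Delta_{\nabla\psi}$. The distance $d_\psi(x,y)$ is the integral over $[0,1]$ of the nonnegative increasing function $u\mapsto\langle\nabla\psi(y+u(x-y))-\nabla\psi(y),x-y\rangle$. Hence

$$\Delta_\psi\big(\tfrac{x+y}2,y\big)\le d_\psi(x,y)\le\Delta_\psi(x,y).\tag{2.1}$$

**Lemma 2.1.** *Let $\psi$ be a kernel and $Z\subset\operatorname{int}\mathcal M$ a smooth submanifold. Then $D^2\psi(z)$ is positive definite on $T_zZ$ for all $z$ in a dense open subset of $Z$.*

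*Proof.* Otherwise the restriction of $D^2\psi$ to $TZ$ is singular, with constant rank, on some open part of $Z$. There it has a continuous unit null field. Peano's theorem gives an integral curve $\Gamma$. Since $D^2\psi\succeq0$, we have $D^2\psi(\Gamma)\Gamma'=0$. So $\nabla\psi$ is constant on $\Gamma$, contradicting strict convexity. □

**Lemma 2.2.** *Let $0\le u_k\le R$ and $u_k^p\ge u_{k+1}^p(1+cu_{k+1}^\alpha)$, with $p,c>0$. If $\alpha=0$, then $u_k$ decays geometrically. If $\alpha>0$, then $u_k\le Ck^{-1/\alpha}$ with $C=C(R,p,c,\alpha)$.*

*Proof.* The first claim is clear. For $\alpha>0$ and $u_{k+1}>0$,

$$u_{k+1}^{-\alpha}-u_k^{-\alpha}\ge u_{k+1}^{-\alpha}\big(1-(1+cu_{k+1}^\alpha)^{-\alpha/p}\big)\ge c'>0 .$$

Sum over $k$. □

### 2.2. Degenerate points and entropies

Let $g=\frac12(D\mathcal J+D\mathcal J^\top)\succeq0$. Denote its smallest eigenvalue by $\lambda$ and its null space by $K$. For $x\ne y$ put $\varrho=\|x-y\|$ and $e=(y-x)/\varrho$. Then

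$$\Delta_{\mathcal J}(x,y)=\varrho^2\operatorname*{avg}_{[x,y]}g[e].\tag{2.2}$$

Given a submanifold $Z\ni\bar x$, we write $\delta=\operatorname{dist}(\cdot,Z)$ and $\tau=\delta(x)+\varrho$.

**Definition 2.2.** The point $\bar x$ is a *quadratic degeneracy of dimension $d\geq1$ and corank $r\geq1$* if it lies on a smooth $d$-dimensional submanifold $Z$ such that, near $\bar x$,

$$\lambda\asymp\delta^2,\qquad \dim K(z)=r,\qquad K(z)\cap T_zZ=\{0\}\quad(z\in Z).$$

If $\dim K(\bar x)=1$, then $\lambda$ is simple near $\bar x$ and has a smooth unit eigenvector field $\xi$. Let $\kappa=(D\xi)\xi$ be the curvature vector of its integral curves.

**Definition 2.3.** Let $1\le j\le m$ be integers, where $m=\infty$ is also allowed. The point $\bar x$ is a *hypersurface degeneracy of type $(m,j)$* if $\dim K(\bar x)=1$ and $\bar x$ lies on a smooth hypersurface $Z$, transversal to $\xi$, such that near $\bar x$

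$$\lambda\asymp\delta^{2m},\qquad\|\kappa\|+\delta^{m-1}\asymp\delta^{j-1}.$$

Here $\delta^\infty=0$ and $\delta^0=1$.

Thus $m$ measures the loss of monotonicity, and $j$ measures how straight the integral curves of $\xi$ are when they cross $Z$.

In either situation, choose a smooth parametrization $z(s)$ of $Z$, with $s\in\mathbb R^d$ and $z(0)=\bar x$, and a smooth basis $\xi_1(s),\dots,\xi_r(s)$ of $K(z(s))$. Define vectors in $\mathbb R^{n+1}$ by

$$X_0=(z,1),\qquad X_\beta=(\xi_\beta,0)\quad(1\le\beta\le r).$$

**Definition 2.4.** An *entropy* on an open part of $Z$ is a $C^1$ map $L(s)\in\mathbb R^{n+1}$ such that

$$\langle\partial_iL,X_\beta\rangle=0\qquad(1\le i\le d,\ 0\le\beta\le r),\tag{2.3}$$

and the matrix $M^0=(\langle\partial_iL,\partial_{i'}X_0\rangle)_{i,i'}$ is positive definite.

We regard $L(s)$ as the affine function $x\mapsto\langle L(s),(x,1)\rangle$. With $a_\beta=\langle L,X_\beta\rangle$, system (2.3) says that $\partial_ia_\beta=\langle L,\partial_iX_\beta\rangle$. Hence $a_\beta\in C^2$, and the matrices

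$$M^\beta_{ii'}:=\langle\partial_iL,\partial_{i'}X_\beta\rangle=\partial_{ii'}a_\beta-\langle L,\partial_{ii'}X_\beta\rangle\tag{2.4}$$

are symmetric.

**Remark 2.1.** Let $z(s)=(0,s)$ and $\xi_1=(1,p(s))$, with $s\in\mathbb R^{n-1}$. Then Definition 2.4 reduces to $Da_1=Da_0\,Dp$ and $D^2a_0\succ0$. This says that $a_0$ is a convex entropy, with flux $a_1$, of the system $u_t+p(u)_x=0$ [19].

When $r=1$ and $d=n-1$, define the *twist matrix* $T$ by $\partial_i\xi_1\equiv\sum_{i'}T_{i'i}\,\partial_{i'}z$ modulo $\xi_1$.

**Lemma 2.3.** *Let $r=1$ and $d=n-1$.*

*(i) If $n=2$, a smooth entropy exists near $\bar x$.*

*(ii) If $T(0)$ has a nonreal eigenvalue, no open part of $Z$ near $\bar x$ carries an entropy.*

*Proof.* (i) Choose a unit field $v(s)\perp\xi_1(s)$ with $\langle v,z'\rangle>0$, and integrate $L'=(v,-\langle v,z\rangle)$.

(ii) For an entropy, $M^1=M^0T$ is symmetric and $M^0\succ0$. So $T$ has real eigenvalues. □

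**Lemma 2.4.** *In the situation of Definition 2.2 or 2.3, there is $c_0\in(0,\frac12)$ such that, for small $\mathcal M$ and all $x\ne y$ in $\mathcal M$:*

*(a) if $\operatorname{dist}(e,K(\bar x))\ge c_0$, then $g[e]\gtrsim1$ on $\mathcal M$;*

*(b) otherwise, $[x,y]$ contains a segment $I$ of length $\gtrsim\varrho$ on which $\delta\asymp\tau$.*

*Proof.* Part (a) follows by continuity. For (b), write $Z=f^{-1}(0)$ with $f$ a submersion, so that $\|f\|\asymp\delta$. The map $Df(\bar x)$ is injective on $K(\bar x)$. For small $c_0$ and $\mathcal M$, this gives $\|f(x)-f(y)\|\gtrsim\varrho$. Hence $\max\{\delta(x),\delta(y)\}\asymp\tau$. Since $\delta$ is 1-Lipschitz, we can take $I$ next to the endpoint where $\delta$ is larger. □

## 3. Optimal Kernels for $QEP(\mathcal G,\mathcal Q)$

We make the following assumptions.

(P1) $\mathcal G(x,x)=0$, and $\mathcal G(x,\cdot)$ is convex and differentiable on $\Omega$.

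(P2) The operator $\mathcal J(x)=\nabla_y\mathcal G(x,y)|_{y=x}$ is smooth and monotone on $\Omega$, and strictly monotone on $\mathcal M$.

(P3) $0<\underline\gamma\le\gamma_k\le\overline\gamma$ for fixed $\underline\gamma,\overline\gamma$.

Monotonicity of $\mathcal G$ implies that of $\mathcal J$. Every $\mathcal J$ arises from $\mathcal G(x,y)=\langle\mathcal Jx,y-x\rangle$. At the points of Definitions 2.2 and 2.3, strict monotonicity on small balls follows from the estimates below.

An *instance* consists of a vector $b$, a nonempty closed convex set $\mathcal C\subset\mathcal M$, a map $\mathcal Q:\mathcal C\rightrightarrows\mathcal M$ with nonempty closed convex values, a point $y^0\in\mathcal M$, and parameters satisfying (P3). Put $\mathcal G_b(x,y)=\mathcal G(x,y)-\langle b,y-x\rangle$. As in [6–8], we require that

$$S^*=\Big\{y^*\in\bigcap_{x\in\mathcal C}\mathcal Q(x):\ \mathcal G_b(y^*,y)\ge0\ \text{ for all }y\in\bigcup_{x\in\mathcal C}\mathcal Q(x)\Big\}$$

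be nonempty. By (P1) and (P2), it is then a single point $y^*$.

The kernel used for projecting determines which projected solution is sought. We therefore let it be any kernel $\varphi$, possibly different from the regularizing kernel $\psi$.

---

**Algorithm 3.1** Bregman proximal point method

**Step 0:** Take an instance and kernels $\psi,\varphi$. Set $k=0$.

**Step 1:** Set $x^k=P^\varphi_{\mathcal C}(y^k)$.

**Step 2:** Find $y^{k+1}\in\mathcal Q(x^k)$ such that, for all $y\in\mathcal Q(x^k)$,

$$\big\langle\mathcal Jy^{k+1}-b+\gamma_k\big(\nabla\psi(y^{k+1})-\nabla\psi(y^k)\big),\,y-y^{k+1}\big\rangle\ge0.\tag{3.1}$$

**Step 3:** Increase $k$ by one and return to Step 1.

---

Step 2 has a unique solution, because its operator is continuous and strictly monotone and its feasible set is compact and convex. By (P1), inequality (3.1) is the first-order form of both the ordinary and the separable subproblem of [8]. For $\varphi=\psi$, both algorithms of [8] therefore generate these iterates.

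**Definition 3.1.** Let $E_\psi(k)$ be the supremum of $\|y^k-y^*\|$ over all instances, and write $E_{\rm euc}$ when $\psi=\frac12\|\cdot\|^2$. A kernel has a *linear rate* if $E_\psi(k)\lesssim\vartheta^k$ for some $\vartheta<1$.

The *optimal rate at $\bar x$* is linear if, on every sufficiently small $\mathcal M$, some kernel has a linear rate. It is $k^{-\theta}$ if, on every sufficiently small $\mathcal M$, all kernels satisfy $E_\psi(k)\gtrsim k^{-\theta}$ and some kernel satisfies $E_\psi(k)\lesssim k^{-\theta}$.

**Remark 3.1.** Our bounds on $E_\psi$ hold for every $\varphi$. The projected solution $x^*=P^\varphi_{\mathcal C}(y^*)$ satisfies

$$\Delta_\varphi(x^k,x^*)\le\langle\nabla\varphi(y^k)-\nabla\varphi(y^*),x^k-x^*\rangle .$$

If $D^2\varphi\succ0$ on $\mathcal M$, as for the Euclidean projection, the upper bounds therefore hold for $\|x^k-x^*\|$ too. If $\varphi$ is one of the degenerate kernels constructed below, this inequality gives only a Hölder estimate, which still preserves linear rates. The lower bounds hold for $\|x^k-x^*\|$ with any $\varphi$, by Lemma 3.2.

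### 3.1. Convergence analysis for a given kernel

**Lemma 3.1.** *Every instance satisfies*

$$d_\psi(y^*,y^k)-d_\psi(y^*,y^{k+1})\ge\Delta_{\mathcal J}(y^*,y^{k+1})/\overline\gamma.\tag{3.2}$$

*If $\Delta_{\mathcal J}(x,y)\gtrsim\|x-y\|^{2+\alpha}$ on $\mathcal M$ with $\alpha>0$, then $E_{\rm euc}(k)\lesssim k^{-1/\alpha}$. If this holds with $\alpha=0$, the Euclidean rate is linear.*

*Proof.* Take $y=y^*$ in (3.1), and add $\langle\mathcal Jy^*-b,y^{k+1}-y^*\rangle\ge0$. Then (3.2) follows from the three-point identity

$$\langle\nabla\psi(y^{k+1})-\nabla\psi(y^k),y^*-y^{k+1}\rangle=d_\psi(y^*,y^k)-d_\psi(y^*,y^{k+1})-d_\psi(y^{k+1},y^k).$$

The other claims follow from Lemma 2.2. □

In particular, the optimal rate is linear wherever $g\succ0$. The next lemma is the source of all our lower bounds.

**Lemma 3.2.** *Let $x\ne y$ be points of $\mathcal M$. If*

$$k\le\frac{\underline\gamma}2\,\frac{\Delta_\psi(x,y)}{\Delta_{\mathcal J}(x,y)},$$

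*then some instance has $\|y^k-y^*\|\ge\|x^k-x^*\|=\frac12\|x-y\|$.*

*Proof.* Let $h=y-x$ and $f(u)=\psi(x+uh)$. After exchanging $x$ and $y$ if necessary, $f'(1)-f'(\frac12)\ge\frac12\Delta_\psi(x,y)$. Take

$$b=\mathcal Jx,\qquad\mathcal C=[x,x+h/2],\qquad\mathcal Q\equiv[x,y],\qquad y^0=y .$$

Then $y^*=x^*=x$ and $y^k=x+u_kh$. By the intermediate value theorem, $u_{k+1}\in[0,u_k]$ solves

$$\gamma_k\big(f'(u_k)-f'(u_{k+1})\big)=\langle\mathcal J(x+u_{k+1}h)-\mathcal Jx,h\rangle .$$

The right side is at most $\Delta_{\mathcal J}(x,y)$, so

$$f'(1)-f'(u_k)\le k\,\Delta_{\mathcal J}(x,y)/\underline\gamma.\tag{3.3}$$

For the stated $k$, this gives $u_k\ge\frac12$, and then $x^k=x+h/2$. □

The same instances show that, for the operator $\mathcal J$, the hypothesis of [8, 9] is necessary as well as sufficient.

**Proposition 3.3.** *The following are equivalent.*

*(i) $\Delta_{\mathcal J}\ge\mu\Delta_\psi$ on $\mathcal M$ for some $\mu>0$.*

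*(ii) There are $C$ and $\vartheta<1$ such that $d_\psi(y^*,y^k)\le C\vartheta^kd_\psi(y^*,y^0)$ for all instances and all $k$.*

*Proof.* Statement (i) implies (ii) by (3.2) and (2.1). Conversely, fix $k$ with $C\vartheta^k\le\frac12$, and use the instance above for an arbitrary ordered pair $(x,y)$. We have $d_\psi(x,y^k)=\int_0^{u_k}uf''(u)\,du$. So (3.3) gives

$$\tfrac12d_\psi(x,y)\le f'(1)-f'(u_k)\le k\,\Delta_{\mathcal J}(x,y)/\underline\gamma .$$

Add the same inequality for $(y,x)$. □

**Lemma 3.4.** *Let $\psi$ be a kernel and $\alpha>0$.*

*(i) Let $x\in\operatorname{int}\mathcal M$, and let $v$ be a unit vector with*

$$\Delta_{\mathcal J}(x,x+\varrho v)=O(\varrho^{2+\alpha})\quad\text{as }\varrho\downarrow0.\tag{3.4}$$

*If $D^2\psi(x)v\ne0$, then $E_\psi(k)\gtrsim k^{-1/\alpha}$. Condition (3.4) holds with $\alpha=2$ whenever $v\in K(x)$.*

*(ii) In the situation of Definition 2.2 or 2.3, suppose that (3.4) holds for all $x\in Z\cap\operatorname{int}\mathcal M$ and all unit $v\in K(x)$. Then either $E_\psi(k)\gtrsim k^{-1/\alpha}$, or the tangent planes*

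$$L=\big(\nabla\psi(z),\ \psi(z)-\langle\nabla\psi(z),z\rangle\big)$$

*form an entropy on a dense open subset of $Z\cap\operatorname{int}\mathcal M$.*

*Proof.* (i) We have $\Delta_\psi(x,x+\varrho v)\gtrsim\varrho^2$. Apply Lemma 3.2 with $\varrho=ck^{-1/\alpha}$ and $c$ small. If $v\in K(x)$, the smooth nonnegative function $g(x+uv)[v]$ vanishes at $u=0$. It is therefore $O(u^2)$, and (2.2) gives (3.4).

(ii) If the lower bound fails, (i) shows that $D^2\psi$ annihilates $K$ along $Z\cap\operatorname{int}\mathcal M$. This is (2.3) for $\beta\ge1$. For $\beta=0$, (2.3) holds identically. Finally, $M^0_{ii'}=D^2\psi[\partial_iz,\partial_{i'}z]$, so Lemma 2.1 applies. □

### 3.2. Quadratic degeneracy and the dimension threshold

Let $\pi$ be the nearest-point projection onto $Z$. At a point $x$ near $\bar x$, split each vector as $h=h_0+h_1$, with $h_0\in K(\pi x)$ and $h_1\perp K(\pi x)$.

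**Lemma 3.5.** *(i) Near a quadratic degeneracy, $g(x)[h]\asymp\|h_1\|^2+\delta(x)^2\|h\|^2$.*

*(ii) Let $K$ be any smooth field of $r$-dimensional subspaces along a submanifold $Z\ni\bar x$, with $K\cap TZ=\{0\}$. Let $\mathcal J_0$ be a smooth map with symmetrized Jacobian $g_0$. Suppose that, for each $z\in Z$, the matrix $g_0(z)$ is positive semidefinite with null space $K(z)$, and the derivative of $x\mapsto g_0(x)[v]$ vanishes at $z$ for every $v\in K(z)$.*

*Then, for large $C$, the map $\mathcal J_0+C\nabla(\delta^4)$ is monotone near $\bar x$ and has a quadratic degeneracy there, with manifold $Z$ and null spaces $K$.*

*Proof.* (i) As in Lemma 3.4, $g(x)[h_0]\lesssim\delta^2\|h\|^2$. Also $g(x)[h_1]\asymp\|h_1\|^2$. The triangle inequality for the seminorm $\sqrt{g(x)[\cdot]}$ gives the upper bound, together with

$$\|h_1\|\lesssim\sqrt{g(x)[h]}+\delta\|h\| .$$

Since $\lambda\gtrsim\delta^2$, the lower bound follows.

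(ii) Taylor expansion at $\pi x$ and Young's inequality give

$$g_0(x)[h]\ge c\|h_1\|^2-C_1\delta^2\|h_0\|^2 .$$

The function $\delta^2$ is smooth. Its Hessian on $Z$ is twice the normal projection, which is positive definite on $K$. Hence

$$D^2(\delta^4)[h]\ge2\delta^2D^2(\delta^2)[h]\ge\delta^2\big(c'\|h_0\|^2-C_2\|h_1\|^2\big).$$

Take $C>C_1/c'$ and shrink the neighborhood. The new symmetrized Jacobian has smallest eigenvalue $\gtrsim\delta^2$ and agrees with $g_0$ on $Z$. Testing on $K(\pi x)$ shows that this eigenvalue is also $\lesssim\delta^2$. □

We shall use the local coordinates

$$x=z(s)+w+\sum_{\beta=1}^rt_\beta\xi_\beta(s),\qquad w\in W:=\big(T_{\bar x}Z\oplus K(\bar x)\big)^\perp.\tag{3.5}$$

**Theorem 3.6.** *Let $\bar x$ be a quadratic degeneracy, and let $\mathcal M$ be sufficiently small.*

*(i) $E_{\rm euc}(k)\asymp k^{-1/2}$.*

*(ii) For every kernel $\psi$, either $E_\psi(k)\gtrsim k^{-1/2}$, or its tangent planes form an entropy on a dense open subset of $Z\cap\operatorname{int}\mathcal M$.*

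*(iii) If a smooth entropy $L$ exists near $\bar x$, then, for suitable $C_1,C_2>0$,*

$$\psi(x)=\langle L(s),(x,1)\rangle+C_1\|w\|^2+C_2\,\delta(x)^4$$

*is a kernel with $D^2\psi\asymp g$, and it has a linear rate.*

*Proof.* Lemma 2.4 and (2.2) give $\Delta_{\mathcal J}(x,y)\gtrsim\|x-y\|^4$. So (i) and (ii) follow from Lemmas 3.1 and 3.4.

For (iii), let $\Phi=\langle L(s),(x,1)\rangle+C_1\|w\|^2$, and let $P(s)$ consist of the first $n$ components of $L(s)$. Where $w=0$, we have $(x,1)=X_0+\sum t_\beta X_\beta$. So (2.3) gives $\nabla\Phi(x)=P(s)$ there, independently of $t$. Differentiating, we obtain on $Z$, for $v\in K$,

$$D^2\Phi\,v=0,\qquad D^3\Phi[v,v,\cdot]=0,\qquad D^2\Phi[\partial_iz,\partial_{i'}z]=M^0_{ii'} .$$

For large $C_1$, the form $D^2\Phi(\bar x)$ is positive definite on $T_{\bar x}Z\oplus W$. Thus $\nabla\Phi$ satisfies the hypotheses of Lemma 3.5(ii) near $\bar x$.

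For large $C_2$, the operators $\nabla\psi$ and $\mathcal J$ therefore have quadratic degeneracies with the same $Z$ and $K$. Lemma 3.5(i) gives $D^2\psi\asymp g$, so

$$\Delta_\psi(x,y)\asymp\Delta_{\mathcal J}(x,y)\gtrsim\|x-y\|^4 .$$

In particular, $\psi$ is strictly convex. Proposition 3.3 and (2.1) give the linear rate. □

It remains to decide when entropies exist.

**Theorem 3.7.** *Let $d,r\ge1$ and $d+r\le n$. There are an integer $N$ and a nonzero polynomial $F$ in the derivatives of order at most $N$ of $(z,\xi_1,\dots,\xi_r)$ at $s=0$, depending only on $(n,d,r)$, with the following properties. Let $\bar x$ be a quadratic degeneracy of dimension $d$ and corank $r$ with $F\ne0$.*

*(i) If $(r+1)d>n+1$, the optimal rate at $\bar x$ is $k^{-1/2}$, and the Euclidean kernel attains it.*

*(ii) If $(r+1)d\le n+1$, $(n,d,r)\ne(3,2,1)$, and $z,\xi_1,\dots,\xi_r$ are analytic, the optimal rate is linear.*

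*(iii) Let $(n,d,r)=(3,2,1)$. If $T(0)$ has nonreal eigenvalues, the optimal rate is $k^{-1/2}$. If it has distinct real eigenvalues and $z,\xi_1$ are analytic, the optimal rate is linear. The condition $F\neq 0$ is not needed here.*

*Proof.* (i) Let $p_N=\binom{N+d}d$. The $N$-jets of $(z,\xi_1,\dots,\xi_r)$ form a space of dimension $(r+1)np_N$. Again let $P$ denote the first $n$ components of $L$. Let $\Sigma$ be the set of jets for which some $(N+1)$-jet of $L$, with $DP$ injective, satisfies (2.3) through order $N$.

Fix such a jet of $L$. Multiplication by $DP^\top$ is surjective on $N$-jets. So (2.3) imposes $(r+1)dp_N$ independent affine conditions on the jet of $(z,\xi_1,\dots,\xi_r)$. A projection of a semialgebraic set is semialgebraic and has no larger dimension [25]. Hence

$$\dim\Sigma\le(n+1)p_{N+1}+(r+1)(n-d)p_N .$$

Since $p_{N+1}/p_N\to1$ and $(r+1)d>n+1$, this is less than $(r+1)np_N$ for large $N$. Some nonzero polynomial $F$ therefore vanishes on $\Sigma$. Shrink $\mathcal M$ so that $F\ne0$ at the jet of every point of $Z\cap\mathcal M$.

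Suppose that an open part of $Z\cap\mathcal M$ carries an entropy $L$, which need only be $C^1$. Differentiate (2.3) up to $N$ times in the sense of distributions. This gives a system

$$B_1(s)\,DL+B_2(s)\,U=0,$$

where $B_1,B_2$ are smooth and $U$ lists the derivatives of $L$ of orders $2,\dots,N+1$.

On a smaller open set, $B_2$ has constant rank, so the orthogonal projection $\Pi$ onto $(\operatorname{ran}B_2)^\perp$ is smooth. Then $\Pi B_1DL=0$ as a distribution, and hence pointwise. Thus $DL(s)$ extends to an $(N+1)$-jet that satisfies (2.3) through order $N$. Also $DP$ is injective, because $M^0\succ0$. The jet at $s$ lies in $\Sigma$, a contradiction. Theorem 3.6(i) and (ii) finish the proof.

(ii) We construct an analytic entropy and apply Theorem 3.6(iii). Define

$$\Lambda(s):\mathbb R^{n+1}\to\mathbb R^{(r+1)(d+1)},\qquad\Lambda L=\big(\langle L,X_\beta\rangle,\langle L,\partial_iX_\beta\rangle\big)_{i,\beta}.$$

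For generic 1-jets, $\Lambda$ has maximal rank. It suffices to find an analytic map $a=(a_0,\dots,a_r)$ with

$$(a,Da)\in\operatorname{ran}\Lambda,\qquad a(0)=0,\qquad Da(0)=0,\qquad D^2a_0(0)\succ0.\tag{3.6}$$

Indeed, let $L=\Lambda^+(a,Da)$, where $\Lambda^+$ is the pseudoinverse. Then $L$ is analytic, solves (2.3), and has $L(0)=0$. By (2.4), $M^0(0)=D^2a_0(0)$.

Put $\nu=(r+1)(d+1)-(n+1)$. Our hypothesis is $\nu\le r+1$. If $\nu\le0$, take $a=(\|s\|^2,0,\dots,0)$.

If $\nu\ge1$, the first condition in (3.6) is an analytic system of $\nu$ equations

$$\sum_{i=1}^dA_i(s)\,\partial_ia+A_0(s)\,a=0.\tag{3.7}$$

Its rows are a basis of the linear relations among the vectors $X_\beta,\partial_iX_\beta$. Let $A(\zeta)=\sum_{i\ge1}\zeta_iA_i(0)$, with rows indexed from $0$ and columns indexed by $0,\dots,r$.

No relation involves $X_0$. The other $n+\nu$ vectors range freely over $\mathbb R^n\times\{0\}$ as the 1-jet varies, so every $\nu$-dimensional space of relations among them occurs. Therefore any nonempty Zariski open condition on $A$ that is invariant under row operations holds for generic 1-jets. We impose finitely many such conditions below, and choose $F$ to vanish where one of them, or the rank condition on $\Lambda$, fails.

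*Case $\nu\le r$.* Generically, columns $1,\dots,\nu$ of $A_1(0)$ are independent. Set $a_0=\|s\|^2$ and $a_\beta=0$ for $\beta>\nu$. By the Cauchy–Kovalevskaya theorem, we can solve (3.7) for $a_1,\dots,a_\nu$ with zero data on $s_1=0$. The equation at the origin gives $Da(0)=0$, so (3.6) holds.

*Case $\nu=r+1$.* Here $d\ge2$, since $d+r\le n$. Generically, $A_1(0)$ is invertible. Let $\bar a$ be a homogeneous quadratic solution of $\sum A_i(0)\partial_i\bar a=0$. It solves (3.7) up to $O(\|s\|^2)$. So the analytic solution of (3.7) with the same data on $s_1=0$ is $\bar a+O(\|s\|^3)$. It therefore suffices to find $\bar a$ with $D^2\bar a_0\succ0$.

Suppose there is none. By separation, some nonzero matrix $S\succeq0$ is orthogonal to $D^2\bar a_0$ for all solutions $\bar a$. This linear functional must be a combination of the equations $\sum_iA_i(0)\partial_{ii'}\bar a=0$. In other words, there is a nonzero row $v(\zeta)=(v_0,\dots,v_r)$ of linear forms with

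$$v(\zeta)A(\zeta)=\big(S[\zeta],0,\dots,0\big).\tag{3.8}$$

Let $r\ge2$. Generically, no nonzero row of linear forms annihilates the last $r$ columns of $A$. This is a Zariski open condition, so one example suffices. Let column $\beta$ have $\zeta_1$ in row $\beta-1$, $-\zeta_2$ in row $\beta$, and zeros elsewhere. The equations $v_{\beta-1}\zeta_1=v_\beta\zeta_2$ give $v_0\zeta_1^r=v_r\zeta_2^r$. Hence $v_0=0$, and then $v=0$. So (3.8) is generically impossible.

Let $r=1$. Generically, the linear forms $A_{01}$ and $A_{11}$ are independent. Then $v$ is a constant multiple of $(A_{11},-A_{01})$, and (3.8) forces the quadratic form $\det A(\zeta)$ to be semidefinite. Outside the excluded case, $d\ge3$. Then $\det A$ generically has rank at least 3, as the example $\zeta_1\zeta_2-\zeta_3^2$ shows. It also vanishes on the subspace $A_{01}=A_{11}=0$, of codimension 2. Such a form is not semidefinite, a contradiction.

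(iii) The first claim follows from Lemma 2.3(ii) and Theorem 3.6. For the second, $\Lambda$ has maximal rank by transversality, and $A(\zeta)$ has columns $-T(0)^\top\zeta$ and $\zeta$. Its determinant vanishes exactly on the two eigenlines of $T(0)^\top$, so it is indefinite. A linear change of $s$ makes $A_1(0)$ invertible. The argument for $r=1$ now gives an analytic entropy. □

Monotonicity places no restriction on the data $(Z,K)$, so every case of Theorem 3.7 occurs.

**Proposition 3.8.** *Every smooth pair $(Z,K)$ with $d,r\geq1$ and $K\cap TZ=\{0\}$ arises locally from a quadratic degeneracy of a monotone operator. If the pair is analytic, the operator can be taken analytic.*

*Proof.* In (3.5), write $\sigma=(s,w)\in\mathbb R^{n-r}$. Define $\mathcal J_0$ by

$$\langle\mathcal J_0,\partial_{t_\beta}x\rangle=0,\qquad\langle\mathcal J_0,\partial_{\sigma_i}x\rangle=\sigma_i+2\sum_\beta t_\beta\big\langle\mathcal J_0|_{t=0},\,\partial_{\sigma_i}\xi_\beta\big\rangle .$$

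These equations determine $\mathcal J_0$ first at $t=0$, and then nearby. For any two coordinates $u,u'$,

$$2g_0[x_u,x_{u'}]=\partial_u\langle\mathcal J_0,x_{u'}\rangle+\partial_{u'}\langle\mathcal J_0,x_u\rangle-2\langle\mathcal J_0,x_{uu'}\rangle .$$

So the $tt$ block of $g_0$ vanishes identically, the $t\sigma$ block vanishes at $t=0$, and the $\sigma\sigma$ block is the identity at $\bar x$. Along $Z$ near $\bar x$, the matrix $g_0$ is therefore positive semidefinite with null space $K$. Differentiating $g_0[\xi_\beta,\xi_{\beta'}]\equiv0$ at points of $Z$ gives the remaining hypothesis of Lemma 3.5(ii). □

### 3.3. Degeneracy of arbitrary order along a hypersurface

In this subsection $\dim K(\bar x)=1$. For a unit vector $\xi$, let $\|h\wedge\xi\|$ be the distance from $h$ to $\mathbb R\xi$. Then $g[h]\asymp\|h\wedge\xi\|^2+\lambda\|h\|^2$. For $x\ne y$, put

$$\mathcal A(x,y)=\operatorname*{avg}_{[x,y]}\|e\wedge\xi\|^2 .$$

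At a hypersurface degeneracy we use the coordinates $x=z(s)+t\,\xi(z(s))$, in which $|t|\asymp\delta$.

**Lemma 3.9.** *Let $\bar x$ have type $(m,j)$, and let $\mathcal M$ be small. For $x\ne y$ in $\mathcal M$,*

$$\max_{[x,y]}\|e-\xi\|\lesssim\|e-\xi(x)\|+\varrho\tau^{j-1},\tag{3.9}$$

$$\Delta_{\mathcal J}(x,y)\asymp\varrho^2\big(\mathcal A+\tau^{2m}\big)\asymp\varrho^2\big(\mathcal A+\varrho^2\tau^{2j-2}+\tau^{2m}\big),\tag{3.10}$$

*where $\tau^\infty=0$.*

*Proof.* The function $V(u)=e-\xi(x+ue)$ satisfies $V'=-\kappa-(D\xi)V$. Let $Y'=Y\,D\xi$ with $Y(0)=\mathrm{Id}$. Then $Y=\mathrm{Id}+O(\varrho)$ and

$$(YV)'=-Y\kappa.\tag{3.11}$$

Since $\|\kappa\|\lesssim\tau^{j-1}$ on the segment, this gives (3.9).

In case (a) of Lemma 2.4, all three expressions in (3.10) are $\asymp\varrho^2$. In case (b), the first comparison follows from (2.2). The second is clear when $j=m$, because $\varrho\le\tau$.

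Let $j<m$. Choose the sign of $\xi$ so that $\langle e,\xi\rangle>0$; then $\|V\|\asymp\|e\wedge\xi\|$. We have $\kappa=t^{j-1}\kappa_0$, with $\kappa_0$ smooth and nonzero. By (3.11), the derivative of $\langle YV,\kappa_0(\bar x)\rangle$ has constant sign and size $\asymp\tau^{j-1}$ on the segment $I$. Since $I$ has length $\gtrsim\varrho$, we get $\mathcal A\gtrsim\varrho^2\tau^{2j-2}$. □

**Lemma 3.10.** *Suppose that $\dim K(\bar x)=1$ and that $\lambda$ vanishes on the integral curve of $\xi$ through $\bar x$. Then every kernel has $E_\psi(k)\gtrsim k^{-1/2}$. If also $\kappa(\bar x)\ne0$, the optimal rate is $k^{-1/2}$.*

*Proof.* By Lemma 2.1, $D^2\psi\,\xi\ne0$ at some point of the curve in $\operatorname{int}\mathcal M$. Apply Lemma 3.4(i) there. If $\kappa(\bar x)\ne0$, the argument based on (3.11), applied to the whole segment, gives $\mathcal A\gtrsim\varrho^2$. So $\Delta_{\mathcal J}\gtrsim\varrho^4$, and Lemma 3.1 applies. □

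Put $\theta_\ell=\ell/(2\ell-2)$ for $\ell\ge2$, and $\theta_\infty=\frac12$.

**Theorem 3.11.** *Let $\bar x$ be a hypersurface degeneracy of type $(m,j)$, let $\ell=m-j+1$, and let $\mathcal M$ be sufficiently small.*

*(i) $E_{\rm euc}(k)\asymp k^{-1/(2j)}$.*

*(ii) For every kernel $\psi$, either $E_\psi(k)\gtrsim k^{-1/(2j)}$, or its tangent planes form an entropy on a dense open subset of $Z\cap\operatorname{int}\mathcal M$.*

*(iii) If $\ell\ge2$, every kernel satisfies $E_\psi(k)\gtrsim k^{-\theta_\ell}$.*

*(iv) If an entropy $L$ exists near $\bar x$, then*

$$\psi(x)=\langle L(s),(x,1)\rangle+t^{2j+2}\tag{3.12}$$

*is an optimal kernel. Its rate is linear if $\ell=1$, and $k^{-\theta_\ell}$ if $\ell\ge2$.*

*Proof.* (i), (ii). By (3.10), $\Delta_{\mathcal J}\gtrsim\varrho^{2j+2}$. By (3.9) and (3.10), the reverse inequality holds when $x\in Z$ and $e=\pm\xi(x)$. Apply Lemmas 3.1 and 3.4 with $\alpha=2j$.

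(iii) For $m=\infty$, use Lemma 3.10. Let $j<m<\infty$. We show that a convex function cannot be very flat along all short chords of a curved integral line of $\xi$.

By Lemma 2.1, choose $z\in Z\cap\operatorname{int}\mathcal M$ where $D^2\psi$ is positive definite on $T_zZ$. The integral curve through $z$ satisfies $\Gamma''=t^{j-1}\kappa_0$, and $\kappa_0\perp\xi$. Hence

$$\Gamma(u)=z+u\,\xi(z)+u^{j+1}w+O(u^{j+2}),\qquad0\ne w\perp\xi(z).\tag{3.13}$$

For small $\varepsilon>0$, set $q=\lceil\varepsilon^{1-\ell}\rceil$ and $\rho=\varepsilon/q\asymp\varepsilon^\ell$. Define

$$x_i=\Gamma(i\rho)\quad(0\le i\le2q),\qquad h_i=x_{i+1}-x_i .$$

On this arc $\|\kappa\|\lesssim\varepsilon^{j-1}$. Therefore

$$h_i=\rho\,\xi(x_i)+O(\rho^2\varepsilon^{j-1}),\qquad\|h_i-h_{i'}\|\lesssim\rho\,\varepsilon^j .$$

Since $\rho\,\varepsilon^{j-1}\asymp\varepsilon^m$, Lemma 3.9 gives

$$\Delta_{\mathcal J}(x_i,x_{i+1})\lesssim\rho^2\varepsilon^{2m}.\tag{3.14}$$

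Define $\eta>0$ by $\max_i\Delta_\psi(x_i,x_{i+1})=\eta^2\rho^2\varepsilon^{2j}$. We claim that $\eta\gtrsim1$, uniformly in $\varepsilon$.

The vector $G_i=\nabla\psi(x_{i+1})-\nabla\psi(x_i)$ equals $H_ih_i$, where the averaged Hessians $H_i$ are positive semidefinite and uniformly bounded. So $\|G_i\|^2\lesssim\langle G_i,h_i\rangle$, and

$$\langle G_i,h_{i'}\rangle\le\langle G_i,h_i\rangle+\|G_i\|\,\|h_{i'}-h_i\|\lesssim(\eta^2+\eta)\rho^2\varepsilon^{2j}.$$

Summing over $i,i'<p$ gives $\Delta_\psi(x_p,z)\lesssim(\eta^2+\eta)\varepsilon^{2j+2}$ for every $p\le2q$. By (2.1) and convexity,

$$0\le d_\psi(\cdot,z)\lesssim(\eta^2+\eta)\,\varepsilon^{2j+2}\tag{3.15}$$

on the triangle with vertices $z$, $\Gamma(\varepsilon)$ and $\Gamma(2\varepsilon)$.

Since $\xi(z)$ is transversal to the hyperplane $T_zZ$, there is $\chi=\frac12+O(\varepsilon)$ such that

$$v:=z+\chi\,(\Gamma(2\varepsilon)-z)-\Gamma(\varepsilon)\in T_zZ .$$

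By (3.13), the component of $v$ orthogonal to $\xi(z)$ is $(2^j-1)\varepsilon^{j+1}w+O(\varepsilon^{j+2})$. Hence $\|v\|\gtrsim\varepsilon^{j+1}$.

The segment from $\Gamma(\varepsilon)$ to $\Gamma(\varepsilon)+v$ lies in the triangle. On it, $D^2\psi[v]\gtrsim\|v\|^2$, by continuity of $D^2\psi$ at $z$. So the second difference of $d_\psi(\cdot,z)$ along this segment is $\gtrsim\varepsilon^{2j+2}$. Comparison with (3.15) proves the claim.

By the claim and (3.14), some chord of length $\asymp\varepsilon^\ell$ has

$$\Delta_\psi/\Delta_{\mathcal J}\gtrsim\varepsilon^{2j-2m}=\varepsilon^{-(2\ell-2)}.$$

Lemma 3.2, with $\varepsilon=ck^{-1/(2\ell-2)}$ and $c$ small, proves (iii).

(iv) Let $\Phi=\langle L(s),(x,1)\rangle$ and $\bar\xi(x)=\xi(z(s))$. As in Theorem 3.6, $\nabla\Phi=P(s)$. Thus $\Phi\in C^2$ and $D^2\Phi\,\bar\xi=0$. Since $M^0\succ0$, we have $D^2\Phi[h]\asymp\|h\wedge\bar\xi\|^2$ near $\bar x$. Moreover,

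$$D^2(t^{2j+2})[h]=(2j+2)(2j+1)\,t^{2j}\langle\nabla t,h\rangle^2+O(|t|^{2j+1})\|h\|^2,\qquad\langle\nabla t,\bar\xi\rangle=1 .$$

By (3.9), $\|\xi-\bar\xi\|\lesssim\delta^j$. Together these give

$$D^2\psi[h]\asymp\|h\wedge\bar\xi\|^2+\delta^{2j}\|h\|^2\asymp\|h\wedge\xi\|^2+\delta^{2j}\|h\|^2 .$$

By Lemma 2.4,

$$\Delta_\psi(x,y)\asymp\varrho^2\mathcal A+\varrho^2\tau^{2j}.\tag{3.16}$$

In particular, $\psi$ is strictly convex.

Let $\alpha=2-2/\ell$. For finite $\ell$, the weighted arithmetic–geometric mean inequality gives $\varrho^2+\tau^{2\ell}\gtrsim\varrho^\alpha\tau^2$. For $\ell=\infty$, the same bound holds because $\tau$ is bounded. So (3.10) yields

$$\Delta_{\mathcal J}(x,y)\gtrsim\varrho^2\mathcal A+\varrho^\alpha\cdot\varrho^2\tau^{2j}.\tag{3.17}$$

Fix an instance. Put $\omega(u)=u^2(\delta(y^*)+u)^{2j}$, and define $u_k$ by $\omega(u_k)=d_\psi(y^*,y^k)$. The function $\omega(u)/u^2$ is nondecreasing, and $\omega(u)/u^{2j+2}$ is nonincreasing and at least 1. In particular, the numbers $u_k$ are bounded uniformly over instances. By (2.1) and (3.16), $\omega(\|y^k-y^*\|)\lesssim\omega(u_k)$, so $\|y^k-y^*\|\lesssim u_k$.

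We may assume $y^{k+1}\neq y^*$. For $(x,y)=(y^*,y^{k+1})$, the same two estimates give

$$\omega(u_{k+1})\lesssim\varrho^2\mathcal A+\omega(\varrho).$$

Thus either $\varrho^2\mathcal A\gtrsim\omega(u_{k+1})$, or $\omega(\varrho)\gtrsim\omega(u_{k+1})$ and so $\varrho\gtrsim u_{k+1}$. In both cases, (3.17) gives

$$\Delta_{\mathcal J}(y^*,y^{k+1})\gtrsim u_{k+1}^\alpha\,\omega(u_{k+1}).$$

By (3.2), $u_k\geq u_{k+1}$ and

$$\Big(\frac{u_k}{u_{k+1}}\Big)^{2j+2}\ge\frac{\omega(u_k)}{\omega(u_{k+1})}\ge1+c\,u_{k+1}^\alpha .$$

Lemma 2.2 completes the proof, since $\alpha=0$ for $\ell=1$ and $1/\alpha=\theta_\ell$ otherwise. □

For analytic problems in the plane, these results cover all but countably many points.

**Corollary 3.12.** *Let $\mathcal J$ be real-analytic and strictly monotone on an open convex set $\Omega\subset\mathbb R^2$. At all but countably many points of $\Omega$, the optimal rate is linear or equals $k^{-\theta_\ell}$ for some $\ell\in\{2,3,\dots,\infty\}$.*

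*Proof.* We use the following consequence of analytic stratification [26]. Off a countable set, the zero set of a nonzero analytic function on a planar domain is locally an analytic arc, along which the function vanishes to constant order.

First, $\{g=0\}$ is countable. Otherwise it contains an arc. On that arc $Dg=0$, because $g\succeq0$. The identity $\partial_{pq}\mathcal J_i=\partial_pg_{iq}+\partial_qg_{ip}-\partial_ig_{pq}$ shows that $D\mathcal J$ is a constant skew matrix along the arc. Then $\Delta_{\mathcal J}$ vanishes on pairs of its points, contradicting strict monotonicity.

Points with $g\succ0$ have a linear rate. Cover the points with $\dim K=1$ by countably many discs on which $\lambda$, $\xi$ and $\kappa$ are analytic. By strict monotonicity, $\lambda$ and $\kappa$ cannot both vanish along an integral arc of $\xi$.

Suppose that $\lambda\not\equiv0$ in a disc, and consider an arc of $\{\lambda=0\}$. If $\xi$ is tangent to it throughout, then $\kappa$ has isolated zeros on it, and Lemma 3.10 applies elsewhere. Otherwise, off a countable set, $\xi$ is transversal and the orders of vanishing of $\lambda$ and $\kappa$ are locally constant. Such points have some type $(m,j)$.

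Suppose that $\lambda\equiv0$. Lemma 3.10 applies where $\kappa\ne0$. No arc of $\{\kappa=0\}$ is tangent to $\xi$ throughout. So, off a countable set, its points have some type $(\infty,j)$.

At points of either type, Lemma 2.3(i) and Theorem 3.11 give the result. □

## 4. Examples

The rates in this section are exact consequences of Section 3. In both examples, $\mathcal G(x,y)=\langle\mathcal Jx,y-x\rangle$.

**Example 4.1.** For $1\le j\le m\le\infty$ with $j$ finite, consider on $\mathbb R^2$

$$\mathcal J(t,s)=\Big(\frac{t^{2j+1}}{2j+1}+\frac{t^{2m+1}}{2m+1},\ \ s+\frac{2t^{j+1}}{j+1}\Big),$$

where the term containing $m$ is omitted if $m=\infty$. This operator describes a two-player game in which the second player tracks a function of the first player's decision. We have

$$g[h]=(t^jh_1+h_2)^2+t^{2m}h_1^2 .$$

Hence $\lambda\asymp t^{2m}$, and $\xi$ differs by $O(t^{2m})$ from the unit vector along $(1,-t^j)$. It follows that $\|\kappa\|\asymp|t|^{j-1}$, so the points of $\{t=0\}$ have type $(m,j)$.

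The map $L=(0,s,-s^2/2)$ is an entropy, and (3.12) gives the optimal kernel

$$\psi(t,s)=\tfrac12s^2+t^{2j+2}.$$

Every rate in Corollary 3.12 therefore occurs for a polynomial operator.

**Table 1.** Rates for Example 4.1 at points of $\{t=0\}$.

| $(m,j)$ | Euclidean kernel | Best $C^2$ kernel |
|---|---|---|
| $(1,1)$ | $k^{-1/2}$ | linear |
| $(2,1)$ | $k^{-1/2}$ | $k^{-1}$ |
| $(3,1)$ | $k^{-1/2}$ | $k^{-3/4}$ |
| $(\infty,1)$ | $k^{-1/2}$ | $k^{-1/2}$ |
| $(5,5)$ | $k^{-1/10}$ | linear |
| $(\infty,5)$ | $k^{-1/10}$ | $k^{-1/2}$ |

**Example 4.2.** Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. For an integer $m\ge1$ and $|t|<1$, let

$$\mathcal J(t,w)=\Big(\frac{t\,|w|^2}{1+t^2}+\frac{t^{2m+1}}{2m+1},\ \ \frac{1-\mathrm it}{1+\mathrm it}\,w\Big).$$

For $h=(h_1,h_2)\in\mathbb R\times\mathbb C$, differentiation gives

$$g[h]=\frac{1-t^2}{1+t^2}\,\Big|h_2-\frac{\mathrm iw}{1+\mathrm it}\,h_1\Big|^2+t^{2m}h_1^2 .$$

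The first term vanishes along the straight lines $w=(1+\mathrm it)s$, $s\in\mathbb C$. The field $\xi$ differs from their unit direction by $O(t^{2m})$, so $\kappa=O(|t|^{2m-1})$. Thus $\mathcal J$ is strictly monotone, and every point of $\{t=0\}$ has type $(m,m)$.

With $z=(0,s)$ and $\xi_1=(1,\mathrm is)$, the twist matrix is a rotation by a right angle. By Lemma 2.3(ii) and Theorem 3.11, the optimal rate at every point of this plane is $k^{-1/(2m)}$, and the Euclidean kernel attains it. As $m$ is arbitrary, the planar bound $O(k^{-1/2})$ has no counterpart in $\mathbb R^3$.

## 5. Conclusion

For the two classes of degenerate points studied here, a Bregman kernel improves the order of the worst-case rate only if its Hessian vanishes along the null spaces of the problem on the degeneracy manifold. The entropy equations describe when this is possible. For quadratic degeneracies with analytic data in general position, they give the threshold $(r+1)d\le n+1$, with one exceptional case. For hypersurface degeneracies that admit an entropy, the curvature of the weakest direction limits the gain and produces the exponents $\ell/(2\ell-2)$.

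The results are local, concern $C^2$ kernels, and count outer iterations without the cost of the subproblems. They leave open the optimal rate at singular points of the degeneracy set, the existence of one optimal kernel on a large domain, and the effect of allowing kernels that are only $C^1$.
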